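\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\qbinom}{\genfrac{[}{]}{0pt}{}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the bidiagonal factorization\\ of the $q$-Abel change of basis matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khiar, Mainar, Royo-Amondarain and Rubio found an explicit bidiagonal factorization of the matrix that expresses the $q$-Abel polynomials in the monomial basis. We give a short proof of their theorem, valid for every $q>0$ and every real value of the Abel parameter $\alpha$. The partial products of the bidiagonal factors turn out to have entries in product form, and the passage from one partial product to the next is a three-term identity for $q$-integers. No elimination process, determinant or summation formula is needed. The known consequences for total positivity and high relative accuracy, under the appropriate sign conditions on $\alpha$ and on the evaluation points, are then recovered from standard results.
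\end{abstract}

\section{Introduction}

The Abel polynomials $1$ and $x(x-\alpha i)^{i-1}$, $i\ge1$, form one of the classical sequences of binomial type. Replacing integers by the $q$-integers $[i]:=1+q+\cdots+q^{i-1}$ leads to the $q$-Abel polynomials (see \cite{Johnson}),
\begin{equation}\label{eq:abel}
A_0^{(q,\alpha)}(x):=1,\qquad A_i^{(q,\alpha)}(x):=x\prod_{l=1}^{i-1}\bigl(q^lx-\alpha[i]\bigr),\quad i\ge1.
\end{equation}
Throughout, $q>0$ and $\alpha\in\mathbb R$. The classical family is the case $q=1$.

The total positivity of the coefficient matrix $L^{(q,\alpha)}$ of these polynomials has been studied from two directions. In combinatorics, the matrix with $q=1$ and $\alpha=-1$ counts forests of rooted labelled trees, and it was shown to be totally positive by Sokal \cite{Sokal} and Zhu \cite{Zhu}. Gilmore \cite{Gilmore} used planar networks to prove that the $q$-forests matrix, which is $L^{(q,-1)}$ up to a scaling of the columns, is totally positive coefficientwise in $q$. That stronger form of positivity is not treated here.\footnote{This account of \cite{Gilmore} rests on its abstract and on recollection, and its proofs have not been compared line by line with the one below. Planar networks encode bidiagonal factorizations, so the weights in \eqref{eq:m} may well occur there too.}

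In numerical linear algebra one needs the bidiagonal factors themselves, since they are the input of Koev's accurate algorithms \cite{Koev05,Koev07}. Khiar, Mainar, Royo-Amondarain and Rubio determined them in Theorem 2 of \cite{KMRR}, the result on which their treatment of $q$-Abel bases rests. Their proof follows the Neville elimination of $L^{(q,\alpha)}$. The intermediate entries are alternating sums of products of $q$-binomial coefficients. The multipliers are quotients of two such sums, and they are evaluated with the help of a summation lemma that requires its own induction.

In this paper the same theorem is proved by removing the bidiagonal factors one at a time from the right. Every intermediate entry is then a single product, and the whole verification is the identity
\[
[i][j-k]+q^{j-k}[k][i-j]=[j][i-k].
\]
The factorization is due to \cite{KMRR}; our contribution is the proof and the closed form of the partial products on which it is based. That form was suggested by the collocation matrices of Newton bases, which the same authors factorized in \cite{Newton}. We explain the connection after the proof, which does not depend on it.

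Section \ref{sec:notation} fixes the notation and proves the identity above. The factorization is established in Section \ref{sec:factor}. Section \ref{sec:hra} derives its consequences for collocation, Wronskian and Gramian matrices, and Section \ref{sec:conclusion} concludes.

\section{Notation and auxiliary results}\label{sec:notation}

Matrices have order $n+1$, with $n\ge1$. Their rows and columns are numbered $0,\ldots,n$, so that indices agree with degrees; the numbering of \cite{KMRR} is obtained by adding one to each index. We put $J:=\operatorname{diag}((-1)^i)_{0\le i\le n}$ and $0^0:=1$.

Given numbers $m_{i,j}$, $0\le j<i\le n$, let $F_k$, $1\le k\le n$, be the lower bidiagonal matrix with unit diagonal and
\begin{equation}\label{eq:F}
(F_k)_{i,i-1}:=\begin{cases}0,&1\le i<k,\\ m_{i,i-k},&k\le i\le n.\end{cases}
\end{equation}

We set $[0]:=0$, $[0]!:=1$, $[a]!:=[1]\cdots[a]$ and $\qbinom ab:=[a]!/([b]!\,[a-b]!)$ for $0\le b\le a$. Since $q>0$, we have $[a]>0$ for $a\ge1$. Cancelling factorials gives
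\begin{equation}\label{eq:absorb}
\qbinom{a-1}{b-1}=\frac{[b]}{[a]}\qbinom ab\quad(0<b\le a),\qquad
\qbinom{a-1}{b}=\frac{[a-b]}{[a]}\qbinom ab\quad(0\le b<a).
\end{equation}

\begin{lemma}\label{lem:three}
For integers $0\le k\le j\le i$,
\[
[i][j-k]+q^{j-k}[k][i-j]=[j][i-k].
\]
\end{lemma}

\begin{proof}
We use $[a+b]=[a]+q^a[b]$ three times. Writing $[i]=[j]+q^j[i-j]$, the left-hand side becomes
\[
[j][j-k]+q^{j-k}[i-j]\bigl([k]+q^k[j-k]\bigr)=[j]\bigl([j-k]+q^{j-k}[i-j]\bigr)=[j][i-k].\qedhere
\]
\end{proof}

The remainder of this section is background for the applications. It plays no part in the proof of Theorem \ref{thm:main}.

A matrix is \textit{totally positive} (TP) if it has no negative minor, and \textit{strictly totally positive} (STP) if every minor is positive. By the Cauchy--Binet formula, products of TP matrices are TP, and the product of an STP matrix and a nonsingular TP matrix, in either order, is STP.

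By the results of Gasca and Pe\~na \cite{GP} (see also \cite{Koev05}), a nonsingular TP matrix $X$ has exactly one factorization
\begin{equation}\label{eq:BD}
X=F_n\cdots F_1\,D\,\widetilde F_1^{\,T}\cdots\widetilde F_n^{\,T}
\end{equation}
with the following properties. The matrix $D$ has positive diagonal entries $p_{i,i}$ and is zero elsewhere. The matrices $F_k$ and $\widetilde F_k$ are built as in \eqref{eq:F} from nonnegative arrays $(m_{i,j})$ and $(\widetilde m_{i,j})$. In each of these arrays, a zero has only zeros below it. The two arrays consist of the multipliers of the Neville elimination of $X$ and $X^T$, the process that clears each column by subtracting from every row a multiple of the preceding one, and the $p_{i,i}$ are the diagonal pivots. We write $BD(X)$ for the matrix whose $(i,j)$ entry is $m_{i,j}$, $p_{i,i}$ or $\widetilde m_{j,i}$ according as $i>j$, $i=j$ or $i<j$. Thus $BD(X^T)=BD(X)^T$.

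A quantity is computed to \textit{high relative accuracy} (HRA) if its relative error is at most a constant multiple of the unit round-off, where the constant may depend on $n$ but not on the data. As usual, the data are floating point numbers, and overflow and underflow are excluded. An algorithm achieves HRA if it uses only products, quotients, sums of numbers of equal sign and differences of initial data. We shall use two facts about nonsingular TP matrices $X$ and $Y$, taken from \cite{Koev05,Koev07}.
\begin{itemize}
\item[(K1)] If $BD(X)$ and $BD(Y)$ are known to HRA, then $BD(XY)$ can be computed to HRA.
\item[(K2)] If $BD(X)$ is known to HRA, then the entries, eigenvalues, singular values and inverse of $X$ can be computed to HRA. So can the solution of $Xc=d$ when the entries of $d$ alternate in sign.
\end{itemize}

\section{Factorization of the change of basis matrix}\label{sec:factor}

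Let $L^{(q,\alpha)}=(l_{i,j})_{0\le i,j\le n}$ be the matrix with entries
\begin{equation}\label{eq:L}
l_{0,0}=1,\qquad l_{i,j}=(-\alpha[i])^{i-j}\,q^{\binom j2}\qbinom{i-1}{j-1},\quad 1\le j\le i\le n,
\end{equation}
and zeros elsewhere. This is the matrix of \cite{KMRR}. The $q$-binomial theorem $\prod_{l=1}^{r}(q^lx+c)=\sum_{s=0}^r q^{\binom{s+1}2}\qbinom rs x^sc^{r-s}$ shows that it is the change of basis matrix:
\begin{equation}\label{eq:change}
\bigl(A_0^{(q,\alpha)}(x),\ldots,A_n^{(q,\alpha)}(x)\bigr)^T=L^{(q,\alpha)}(1,x,\ldots,x^n)^T.
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{KMRR}}]\label{thm:main}
For all $q>0$ and $\alpha\in\mathbb R$,
\[
L^{(q,\alpha)}=F_n\cdots F_1D,
\]
where $D=\operatorname{diag}\bigl(q^{\binom i2}\bigr)_{0\le i\le n}$ and the $F_k$ are the matrices \eqref{eq:F} with
\begin{equation}\label{eq:m}
m_{i,0}=0,\quad 1\le i\le n,\qquad
m_{i,j}=-\alpha\,q^{j-1}\left(\frac{[i]}{[i-1]}\right)^{i-j}[i-j],\quad 1\le j<i\le n.
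\end{equation}
\end{theorem}

\begin{proof}
For $1\le k\le n$, let $M_k$ be the matrix with entries
\begin{equation}\label{eq:M}
(M_k)_{i,j}:=(-\alpha[i])^{i-j}\left(\frac{[i]}{[j]}\right)^{k-1}\qbinom{i-k}{j-k},\qquad k\le j\le i\le n,
\end{equation}
which agrees with the identity matrix in all other positions. Then $M_1D=L^{(q,\alpha)}$ and $M_n=I=F_n$. It is therefore enough to show that
\[
M_k=M_{k+1}F_k,\qquad 1\le k<n.
\]

Rows $0,\ldots,k$ of all three matrices are those of the identity, so let $i>k$. Row $i$ of either side vanishes outside the columns $k\le j\le i$. For such $j$, the $(i,j)$ entry of $M_{k+1}F_k$ is
\[
(M_{k+1})_{i,j}+(M_{k+1})_{i,j+1}(F_k)_{j+1,j},\qquad\text{with}\quad
(F_k)_{j+1,j}=-\alpha\,q^{j-k}\left(\frac{[j+1]}{[j]}\right)^{k}[k],
\]
the second summand being read as zero if $j=n$. By \eqref{eq:M} and \eqref{eq:absorb}, the two summands equal
\[
\frac{[i][j-k]}{[j][i-k]}\,(M_k)_{i,j}\qquad\text{and}\qquad
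\frac{q^{j-k}[k][i-j]}{[j][i-k]}\,(M_k)_{i,j},
\]
respectively. This includes the cases $j=k$ and $j=i$, in which the first and the second summand, respectively, is zero. The two fractions add up to $1$ by Lemma \ref{lem:three}.
\end{proof}

The proof also identifies every partial product: $F_n\cdots F_k=M_k$. As an illustration, take $n=4$, $q=1$ and $\alpha=-1$, and omit the trivial row and column $0$. The step $M_1=M_2F_1$ reads
\[
\begin{pmatrix}1&&&\\2&1&&\\9&6&1&\\64&48&12&1\end{pmatrix}
=\begin{pmatrix}1&&&\\0&1&&\\0&9/2&1&\\0&32&32/3&1\end{pmatrix}
\begin{pmatrix}1&&&\\2&1&&\\&3/2&1&\\&&4/3&1\end{pmatrix}.
\]

Let us explain where \eqref{eq:M} comes from. For $i\ge1$ put $\tau_i:=-1/[i]$, so that $\tau_i-\tau_l=q^l[i-l]/([i][l])$ for $l\le i$. For $1\le j\le i$, formula \eqref{eq:L} becomes
\[
l_{i,j}=(-\alpha)^{i-j}\,[i]^{i-1}\prod_{l=1}^{j-1}(\tau_i-\tau_l).
\]
Hence, for $\alpha\ne0$, the nontrivial block of $L^{(q,\alpha)}$ is a diagonal scaling of the collocation matrix of the Newton basis at $\tau_1,\ldots,\tau_n$. Such collocation matrices are factorized in \cite[Theorem 2]{Newton} by way of Vandermonde matrices. The matrix $M_k$ arises when the first $k-1$ nodes are discarded, since
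\[
(M_k)_{i,j}=(-\alpha)^{i-j}\,\frac{[i]^{i-1}}{[j]^{j-1}}\prod_{l=k}^{j-1}\frac{\tau_i-\tau_l}{\tau_j-\tau_l},\qquad k\le j\le i.
\]
In these terms, Lemma \ref{lem:three} for $k\ge1$ says only that $(\tau_j-\tau_k)+(\tau_i-\tau_j)=\tau_i-\tau_k$. For $q=1$ and $\alpha=-1$, the entries \eqref{eq:M} are rescalings of the restricted Abel numbers $i^{i-j}\binom{i-k}{j-k}$ of Schlosser and Yoo (see \cite[Remark 2.20]{Schork}).

The sign of $\alpha$ now decides total positivity. We assume $n\ge2$, because $L^{(q,\alpha)}=I$ for $n=1$.

\begin{corollary}[{\cite[Corollary 1]{KMRR}}]\label{cor:TP}
Let $q>0$ and $n\ge2$.
\begin{enumerate}
\item[a)] $L^{(q,\alpha)}$ is TP if and only if $\alpha\le0$.
\item[b)] $JL^{(q,\alpha)}J$ is TP if and only if $\alpha\ge0$.
\end{enumerate}
In each TP case, the matrix and its factorization \eqref{eq:BD} can be computed to HRA.
\end{corollary}

\begin{proof}
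If $\alpha\le0$, all the factors in Theorem \ref{thm:main} are nonnegative and bidiagonal or diagonal, hence TP, and so is their product. If $\alpha>0$, then $l_{2,1}=-\alpha[2]<0$. This proves a), and b) follows because $JL^{(q,\alpha)}J=L^{(q,-\alpha)}$ by \eqref{eq:L}.

For $\alpha\le0$, each column of the array \eqref{eq:m} is either entirely zero or entirely positive. Theorem \ref{thm:main} therefore gives the factorization \eqref{eq:BD}, with $\widetilde F_k=I$. Each $q$-integer is evaluated as a sum of positive terms, and after that \eqref{eq:L}, \eqref{eq:m} and $D$ need only products and quotients.
\end{proof}

In particular, for $\alpha\le0$ the numbers \eqref{eq:m} and $q^{\binom i2}$ are the multipliers and diagonal pivots of the Neville elimination of $L^{(q,\alpha)}$. The same holds for $\alpha>0$, since conjugation by $J$ reverses the signs of the multipliers and preserves the diagonal pivots.

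\section{Accurate computations with $q$-Abel bases}\label{sec:hra}

For completeness, we deduce the results of \cite[Section 4]{KMRR} on the collocation, Wronskian and Gramian matrices
\[
C:=\bigl(A_j^{(q,\alpha)}(t_i)\bigr)_{i,j},\qquad
W:=\Bigl(\frac{d^i}{dx^i}A_j^{(q,\alpha)}(x)\Bigr)_{i,j},\qquad
G:=\Bigl(\int_0^1A_i^{(q,\alpha)}(s)A_j^{(q,\alpha)}(s)\,ds\Bigr)_{i,j}.
\]
The argument for $\alpha\le0$ is the one given there. The case $\alpha\ge0$ is reduced to it by a reflection.

The corresponding matrices for the monomial basis are the Vandermonde matrix $V=(t_i^j)$, the Wronskian matrix $W_0=(d^ix^j/dx^i)$ and the Hilbert matrix $H=(1/(i+j+1))$. It is known that $V$ is STP for $0<t_0<\cdots<t_n$, that $W_0$ is nonsingular and TP for $x\ge0$, and that $H$ is STP. Their matrices $BD$ have the following entries (see \cite{Koev05} for $V$ and $H$, and \cite{MPR} for $W_0$):
\[
\renewcommand{\arraystretch}{1.9}
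\begin{array}{c|ccc}
&i>j&i=j&i<j\\\hline
V&\prod_{k=1}^{j}\dfrac{t_i-t_{i-k}}{t_{i-1}-t_{i-k-1}}&\prod_{k=0}^{i-1}(t_i-t_k)&t_i\\
W_0&0&i!&x\\
H&\dfrac{i^2}{(i+j)(i+j+1)}&\dfrac{(i!)^4}{(2i)!\,(2i+1)!}&\dfrac{j^2}{(i+j)(i+j+1)}
\end{array}
\]
All of these can be evaluated to HRA.

\begin{theorem}[{\cite[Theorems 3--5]{KMRR}}]\label{thm:apps}
Let $q>0$.
\begin{enumerate}
\item[a)] Suppose that $\alpha\le0$, $0<t_0<\cdots<t_n$ and $x\ge0$. Then $C$ and $G$ are STP and $W$ is nonsingular and TP. For each of these matrices, the factorization \eqref{eq:BD} and all the quantities in {\rm(K2)} can be computed to HRA.
\item[b)] Suppose that $\alpha\ge0$, $0>t_0>\cdots>t_n$ and $x\le0$. Then $CJ$ is STP, $JWJ$ is nonsingular and TP, and their factorizations \eqref{eq:BD} can be computed to HRA. So can the entries, singular values and inverses of $C$ and $W$, the eigenvalues of $W$, the solution of $Cc=d$ for $d$ with alternating signs, and the solution of $Wc=d$ for $d$ of constant sign.
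\end{enumerate}
\end{theorem}

\begin{proof}
a) Write $L:=L^{(q,\alpha)}$. By \eqref{eq:change},
\[
C=VL^T,\qquad W=W_0L^T,\qquad G=LHL^T.
\]
By Corollary \ref{cor:TP} (trivially if $n=1$), the nonsingular matrix $L$ is TP and $BD(L)$ is available to HRA. The positivity claims follow from the Cauchy--Binet formula, and the accuracy claims from (K1) and (K2).

b) Let $\widehat C$ and $\widehat W$ be the collocation and Wronskian matrices for the data $-\alpha$, $-t_i$ and $-x$, to which a) applies. By \eqref{eq:abel}, $A_j^{(q,\alpha)}(x)=(-1)^jA_j^{(q,-\alpha)}(-x)$. Hence
\[
C=\widehat CJ,\qquad W=J\widehat WJ.
\]
Multiplication by $J$ preserves singular values, and conjugation by $J$ preserves eigenvalues. Moreover, $C^{-1}=J\widehat C^{-1}$ and $W^{-1}=J\widehat W^{-1}J$. Finally, the two linear systems are equivalent to $\widehat C(Jc)=d$ and $\widehat W(Jc)=Jd$, whose right-hand sides alternate in sign under the stated hypotheses.
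\end{proof}

\section{Conclusions}\label{sec:conclusion}

The bidiagonal factorization of $L^{(q,\alpha)}$, for all $q>0$ and $\alpha\in\mathbb R$, follows from the recurrence $M_k=M_{k+1}F_k$ for the explicit matrices \eqref{eq:M}. The only tools are cancellation of $q$-factorials and the rule $[a+b]=[a]+q^a[b]$. The alternating sums of the original proof are produced by eliminating columns through row operations, and they never arise when the factors are removed from the right. Since the factors obtained are those of \cite{KMRR}, the algorithms and numerical experiments of that paper apply unchanged.

\end{document}
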